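# Optimal Liquidation under Partial Information with Unbounded Trading Rates and Lévy-Type Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colaneri, Eksi, Frey and Szölgyenyi characterized the value function of a liquidation problem with a hidden Markov chain as the unique viscosity solution of its HJB equation. They assumed bounded trading rates and a pure jump price with bounded, equivalent jump intensities. We extend their theorem to unbounded rates and to returns with a Brownian part and jumps of infinite activity. We assume local integrability, a drift that is bounded above and comparable across states, and regularity in time. Fast trading may now reveal information at no cost, and this partitions the hidden states into classes. We prove that the value function is additive over the classes and that, before maturity, it is the unique bounded viscosity solution of an HJB equation on the corresponding faces of the simplex. With one class this is the standard equation. In a three-state example the standard equation has a unique solution if and only if the information rate grows at most linearly in the trading rate.

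## 1 Introduction

A trader who sells a large position moves the price, and the response of the price tells her something about the state of the market. Colaneri, Eksi, Frey and Szölgyenyi [7] model this by a bid price whose jump compensator depends on the selling rate and on an unobserved finite-state Markov chain. Their main result, [7, Theorem 5.3], identifies the value function as the unique continuous viscosity solution of the Hamilton–Jacobi–Bellman (HJB) equation and gives a comparison principle. The proof rests on control theory for piecewise deterministic processes. It requires a compact set of rates and a pure jump price with finite activity, bounded jumps, and jump densities bounded above and away from zero.

We remove these requirements. In our model the law of the return is an absolutely continuous modification of the law of a Lévy process. The rates need not be bounded, the temporary impact need not be convex and may vanish, and the data need only be measurable in the rate. We keep a condition on the drift and a regularity condition in time (Assumptions 2.1 and 2.2). Both hold in the setting of [7].

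Unbounded rates change the form of the result. Call two hidden states equivalent if the rate at which prices distinguish them is at most a constant times the rate at which trading consumes time, inventory and money. Inequivalent states can be told apart at once and for free. Our main result, Theorem 5.3, says that the value function is additive over the equivalence classes and solves an HJB equation on the corresponding faces of the simplex. It also gives comparison for all bounded semicontinuous sub- and supersolutions of this equation, before maturity and up to the boundary of the faces. No bound on the growth of the information rate is imposed.

With a single class the equation is the standard one, and the theorem contains that of [7]. With several classes the standard equation can have infinitely many continuous solutions (Proposition 5.8). Several classes occur in familiar models, for instance in a diffusion model with regime-dependent linear permanent impact and sublinear temporary impact. We also show that truncating the rate at the maximizer of the instantaneous revenue, as in [7, Section 2.1], can strictly lower the value.

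The closest later work is by Confortola and Fuhrman [8], who prove comparison for the controlled Wonham filter with Brownian observations and bounded coefficients. They allow controlled transition rates, which we do not. Like them, we work with the unnormalized filter. Campi and Zabaljauregui [4] and Baradel and Cormier [1] prove uniqueness results for problems with point process observations. Dammann and Ferrari [11] allow block trades in a model where trading does not affect what is learnt. Cox et al. [9] control the observation of a signal that is constant in time. Cardaliaguet et al. [5] prove comparison for a first-order equation on the simplex with a concavity constraint in all directions. Filters living on a union of faces appear in Calvia [3], where noise-free observation is part of the model. To our knowledge, the reduction to classes, the comparison principle in this generality and the failure of uniqueness are new. Our proof uses strict supersolutions as in [13], the convolution argument of [10], and the couplings of Lévy measures of Guillen, Mou and Święch [12].

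Section 2 sets up the model and Section 3 the filter. Section 4 treats dynamic programming and additivity. Section 5 contains the main theorem and the counterexample, and Section 6 the examples. Two analytic lemmas are proved in the appendix.

## 2 The Model

### 2.1 The optimal liquidation problem

The hidden chain $Y$ takes values in the unit vectors $e_1,\dots,e_K$ of $\mathbb R^K$ and has generator $Q=(q^{ij})$. The trader observes the bid price $S$, which satisfies $dS=S_-\,dR$. She chooses selling rates in a Borel set $\mathcal N\subset[0,\infty)$ that contains $0$.

A strategy $\nu$ is *admissible* at time $t$ with inventory $w\in[0,w_0]$ if it is bounded, $\mathcal N$-valued, predictable for the filtration $\mathbb F^R$ of the increments of $R$ after $t$, and $W_s:=w-\int_t^s\nu_r\,dr\ge0$ on $[t,T]$. The bound may depend on the strategy. The trader maximizes

$$\mathbb E^{\mathbf P}\Big[\int_t^Te^{-\rho(s-t)}S_s\,\ell(\nu_s)\,ds+e^{-\rho(T-t)}S_T\,h(W_T)\Big],\qquad \ell(\nu)=\nu(1-f(\nu)).\tag{2.1}$$

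Here $\rho\ge0$, the temporary impact $f\ge0$ is Borel, and $h$ is nondecreasing and 1-Lipschitz with $h(0)=0$. We normalize $S_t=1$. For $Y_t\sim\pi$ the value is denoted by $V(t,w,\pi)$, and by $V^m$ if only rates $\nu\le m$ are allowed. Thus $V^m\uparrow V$.

We write $x\circ x'$ for the coordinatewise product, $\|x\|$ for the Euclidean norm and $|x|=\sum_i|x_i|$. The simplex is $\mathcal S^K$, and $\Pi_C$ is the projection onto the coordinates in $C\subset\{1,\dots,K\}$. Functions of $\pi$ are extended to $\mathbb R^K_+$ by positive homogeneity of degree one. The constant $c$ may change from line to line.

### 2.2 Dynamics of the bid price

Under a reference probability $\mathbf Q$, the return is a Lévy process independent of $Y$:

$$dR_t=b_0\,dt+\sigma\,dB_t+\int z\,\tilde\mu(dt,dz).$$

Here $\sigma\ge0$, $B$ is a Brownian motion, and $\tilde\mu$ is the compensated jump measure. The Lévy measure $\eta$ lives on $(-1,\infty)$ and satisfies $\int(z^2\wedge|z|)\,\eta(dz)<\infty$.

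Under $\mathbf P$, in state $e_i$ and at rate $\nu$, the process $B$ has drift $\gamma_i(t,\nu)$ and the jumps have compensator $L_i(t,\nu,z)\eta(dz)\,dt$. The functions $\gamma_i$ and $L_i\ge0$ are Borel, and $\gamma=0$ if $\sigma=0$. The discounted drift of the price is

$$b_i(t,\nu)=b_0+\sigma\gamma_i+\int z(L_i-1)\,d\eta-\rho .$$

Define the *cost rate* and the *information rates* by

$$n(\nu)=1+\nu+\nu f(\nu)+\inf_{t,i}b_i(t,\nu)^-,\qquad I_{ij}(t,\nu)=(\gamma_i-\gamma_j)^2+\int(1+z)\big(\sqrt{L_i}-\sqrt{L_j}\big)^2d\eta .$$

**Assumption 2.1.**

1. The functions $f$, $\gamma_i$ and $\int(2+z)(\sqrt{L_i}-1)^2d\eta$ are bounded on $[0,T]\times(\mathcal N\cap[0,m])$ for every $m$.
2. We have $\bar b:=0\vee\sup_{t,\nu,i}b_i<\infty$ and $|b_i(t,\nu)|\le c\,n(\nu)$.

The first part implies that $\int|z(L_i-1)|\,d\eta$ and $I_{ij}$ are bounded for bounded rates. The second part holds if the drift is bounded above and $O(1+\nu)$, or if it is bounded above and the permanent impact has the same order in all states.

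Write $i\sim j$ if $\sup_{t,\nu}I_{ij}(t,\nu)/n(\nu)<\infty$. Since $\sqrt{I_{ij}}$ is a pseudometric, this is an equivalence relation. Let $\mathcal P$ be the set of its *classes*. For $C\in\mathcal P$, let $\bar\gamma$ and $\bar L$ be the arithmetic means over $C$ and put

$$a^{t,\nu}=(\gamma_i-\bar\gamma)_{i\in C},\qquad\zeta(z)=(L_i/\bar L-1)_{i\in C},$$

with $\zeta=0$ where $\bar L=0$. Let $\kappa^{t,\nu}$ be the image of $(1+z)\bar L\,\eta(dz)$ under $\zeta$. It lives on the compact convex set $\mathcal Z=\{\zeta:\zeta_i\ge-1,\ \sum_i\zeta_i=0\}$. From $(L_i-\bar L)^2/\bar L\le4K\max_{j\in C}(\sqrt{L_i}-\sqrt{L_j})^2$ we get

$$\|a^{t,\nu}\|^2+\int\|\zeta\|^2\kappa^{t,\nu}(d\zeta)\le c\sum_{i,j\in C}I_{ij}(t,\nu)\le c\,n(\nu).\tag{2.2}$$

**Assumption 2.2.** There are a constant $c$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following hold for all $s,t,\nu$.

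1. $I_{ij}(t,\nu)\le c\,(n(\nu)+I_{ij}(s,\nu))$ for all $i,j$.
2. For each class there is a measure $\Gamma$ on $\mathcal Z^2$, whose marginals agree with $\kappa^{t,\nu}$ and $\kappa^{s,\nu}$ outside the origin, such that
$$\|b(t,\nu)-b(s,\nu)\|+\|a^{t,\nu}-a^{s,\nu}\|^2+\int\|\zeta-\zeta'\|^2d\Gamma\le n(\nu)\,\omega(|t-s|).$$

Assumption 2.2 is automatic if the data do not depend on time. Both assumptions are in force from now on.

## 3 Partial Information and Filtering

### 3.1 Reference probability

Expectations are taken under $\mathbf Q$ unless marked otherwise. For an admissible strategy, let $Z$ be the stochastic exponential of $\int\gamma_i\,dB+\iint(L_i-1)\,d\tilde\mu$, where $i$ is the index of $Y_-$. By Yor's formula, $\Xi_s=e^{-\rho(s-t)}S_sZ_s$ is the stochastic exponential of

$$\int b_i\,ds+\int g_i\,dB+\iint(G_i-1)\,d\tilde\mu,\qquad g_i=\gamma_i+\sigma,\quad G_i=(1+z)L_i .$$

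By Assumption 2.1, $\int(\sqrt{G_i}-1)^2d\eta$ is bounded for bounded rates.

**Lemma 3.1.** *Let $X$ solve a linear equation with $X_t=x$, such as those for $Z$ and $\Xi$ or (3.1) and (4.1) below, under a strategy bounded by $m$. Then*

$$\mathbb E\sup_{t\le r\le s}|X_r-x|\le c_m|x|\sqrt{s-t}.$$

*Proof.* For $G\ge0$,

$$(G-1)^2\mathbf 1_{G\le2}+(G-1)\mathbf 1_{G>2}\le6(\sqrt G-1)^2.$$

Stop $X$ when $|X|$ exceeds a given level. Estimate the Brownian part and the small jumps by the inequality $\mathbb E\sup|M|\le3\,\mathbb E\langle M\rangle^{1/2}$, and the other terms by their total variation. This bounds the left side by $c_m\sqrt{s-t}\;\mathbb E\sup_{r<s}|X_r|$, which is finite because of the stopping. For small $s-t$ the supremum can be absorbed. Iterate over short intervals and remove the stopping by Fatou's lemma. ∎

In particular $Z$ is a martingale. We define $d\mathbf P=Z_T\,d\mathbf Q$. By Girsanov's theorem [14, Chapter III], this gives the dynamics of Section 2.2, and $Y$ keeps its generator.

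### 3.2 Filtering equations

Put $X_s=\mathbb E[\Xi_sY_s\mid\mathcal F^R_T]$. For a set $C$ of states, define $X^C$ in the same way with $Y$ replaced by the process $Y^C$ that equals $Y$ until it first lies outside $C$, and $0$ from then on. Then $0\le X^C\le X$, and $X/|X|$ is the usual filter.

**Proposition 3.2.** *The process $X$ is the unique solution of*

$$dX_s=(Q^\top X_s+b\circ X_s)\,ds+g\circ X_s\,dB_s+\int(G-\mathbf 1)\circ X_{s-}\,\tilde\mu(ds,dz),\qquad X_t=\pi,\tag{3.1}$$

*with coefficients evaluated at $(s,\nu_s)$. The process $X^C$ solves the same equation with $\Pi_CQ^\top$ and $\Pi_C\pi$ in place of $Q^\top$ and $\pi$. The objective (2.1) equals*

$$\mathbb E\Big[\int_t^T\ell(\nu_s)|X_s|\,ds+h(W_T)|X_T|\Big].\tag{3.2}$$

*Proof.* We have $dY^C=\Pi_CQ^\top Y^C\,ds+dM$ with a martingale $M$ independent of $R$. Apply the product rule to $\Xi Y^C$ and condition on $\mathcal F^R_T$, that is, integrate out the path of $Y$.

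The term $\int\Xi_-\,dM$ drops out, because $M$ remains a martingale when $\mathcal F^R_T$ is added to the filtration and $\mathbb E\sup\Xi<\infty$. Conditioning commutes with the integrals against $B$ and $\tilde\mu$ when $\Xi$ is replaced by $\Xi\wedge k$. The estimates in the proof of Lemma 3.1 allow us to let $k\to\infty$ in $L^1$.

Linear equations have unique solutions. Formula (3.2) follows from $|X_s|=\mathbb E[\Xi_s\mid\mathcal F^R_T]$. ∎

## 4 Control Problem I: Dynamic Programming

### 4.1 An auxiliary problem

We also need a problem in which the class of $Y$ is known. Let $N^C$, $C\in\mathcal P$, be independent unit Poisson processes, independent of $R$. Add to the right side of (3.1) the martingale term

$$\sum_{C\in\mathcal P}\big(\Pi_CQ^\top(\mathrm{Id}-\Pi_C)-\mathrm{Id}\big)X_{s-}\,d(N^C_s-s).\tag{4.1}$$

Between the jumps of the $N^C$, the matrix $Q^\top$ is thereby replaced by $\sum_C\Pi_CQ^\top\Pi_C+(\#\mathcal P)\,\mathrm{Id}$. The solution is therefore nonnegative. If it starts in $\bigcup_{C\in\mathcal P}\mathbb R^C_+$, it stays there.

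Let $U$ and $U^m$ be the values of (3.2) for this state process, where strategies may also depend on the $N^C$. For an $\mathbb F^R$-predictable strategy, conditioning on $\mathcal F^R_T$ gives back (3.1). Hence $V\le U$.

### 4.2 The Bellman inequalities

**Lemma 4.1.** *Let $\mathsf V$ be $V$ or $U$. The function $\mathsf V^m$ is continuous, is a supremum of linear functions of $x$, and vanishes at $w=0$. For $w'\le w$,*

$$0\le\mathsf V^m(t,w,x)-\mathsf V^m(t,w',x)\le e^{\bar b(T-t)}(w-w')|x|.\tag{4.2}$$

*For $t\le s\le T$ put*

$$\mathcal J(\nu)=\mathbb E\Big[\int_t^s\ell(\nu_r)|X_r|\,dr+\mathsf V^m(s,W_s,X_s)\Big].$$

*Then $\mathsf V^m(t,w,x)\le\sup_{\nu\le m}\mathcal J(\nu)$, and $\mathsf V^m(t,w,x)\ge\mathcal J(\nu)$ for every deterministic admissible $\nu\le m$.*

*Proof.* The payoff of a fixed strategy is linear in $x$, with coefficients bounded by a constant $c_m$. So $\mathsf V^m$ is Lipschitz in $x$. It is nondecreasing in $w$ because $h$ is.

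For the upper bound in (4.2), follow a strategy for $w$ until $w'$ shares have been sold, and then stop trading. Since $\ell(\nu)\le\nu$ and $h$ is 1-Lipschitz, the loss is at most $\mathbb E\int|X|\,dA$. Here $A$ is an adapted increasing process of total mass $w-w'$, which counts the omitted sales and the difference of the terminal inventories. The process $e^{-\bar br}|X_r|$ is a supermartingale. Optional sampling at the passage times of $A$ gives (4.2).

Next represent a strategy as a predictable functional of the driving noise and freeze the noise up to time $s$. Later increments are independent of the past, and the state equation has pathwise unique solutions. So the frozen strategy is admissible for $(s,W_s)$, and its conditional payoff is at most $\mathsf V^m(s,W_s,X_s)$. This standard conditioning argument (compare [6]) gives the first Bellman inequality.

For the second, $W_s$ is deterministic. Partition $\mathcal S^K$ into finitely many Borel sets of diameter at most $\varepsilon$, and choose an $\varepsilon$-optimal strategy at time $s$ for one point of each. After $s$, use the strategy attached to the set that contains $X_s/|X_s|$. The loss is at most $c_m\varepsilon|x|$.

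The two inequalities and Lemma 3.1 give $|\mathsf V^m(t,w,x)-\mathsf V^m(s,w,x)|\le c_m|x|\sqrt{s-t}$, so $\mathsf V^m$ is continuous. ∎

Letting $m\to\infty$, we see that $V$ is lower semicontinuous, is a supremum of linear functions of $x$, and satisfies (4.2) and the second Bellman inequality. In particular,

$$\mathbb E\big[V(s,w,X)\mathbf 1_A\big]\ge V\big(s,w,\mathbb E[X\mathbf 1_A]\big)\tag{4.3}$$

for every integrable $X\ge0$ and every event $A$.

### 4.3 Free information

**Proposition 4.2.** *We have $V(t,w,x)=\sum_{C\in\mathcal P}V(t,w,\Pi_Cx)$.*

*Proof.* Subadditivity gives "$\le$". For the converse we may assume $t<T$ and $w>0$.

Fix a large $k$. For each pair $i\not\sim j$, Assumption 2.2(1) provides a rate $\nu$ with $\inf_rI_{ij}(r,\nu)\ge k^2n(\nu)$. Trade at this rate for a time $1/(kn(\nu))$, one pair after another. This is a deterministic strategy on an interval $[t,s]$ with

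$$\int_t^sn(\nu_r)\,dr\le K^2/k,\qquad\int_t^sI_{ij}(r,\nu_r)\,dr\ge k\quad\text{for all }i\not\sim j.$$

As $k\to\infty$, the quantities $s-t$, $w-W_s$, $\int|\ell|\,dr$ and $\int|b_i|\,dr$ all tend to zero.

Let $D^i$ be the value at $s$ of the stochastic exponential of $\int g_i\,dB+\iint(G_i-1)\,d\tilde\mu$. Then $\mathbb ED^i=1$. Comparing with $X^{\{i\}}$ gives

$$X^i_s\ge x_iD^i\exp\int_t^s(q^{ii}+b_i)\,dr.$$

Since $\mathbb E|X_s|\le e^{\bar b(s-t)}|x|$, it follows that $\mathbb E|X_s-D\circ x|\to0$.

The product $\sqrt{D^iD^j}$ is the stochastic exponential of $\int\frac{g_i+g_j}2\,dB+\iint(\sqrt{G_iG_j}-1)\,d\tilde\mu$ multiplied by

$$\exp\Big(-\int_t^s\Big[\tfrac18(g_i-g_j)^2+\tfrac12\int\big(\sqrt{G_i}-\sqrt{G_j}\big)^2d\eta\Big]dr\Big).$$

Thus $\mathbb E\sqrt{D^iD^j}\le e^{-k/8}$ for $i\not\sim j$.

Let $\Omega_C$ be the event that the first index maximizing $D^j$ belongs to $C$. For $i\notin C$,

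$$\mathbb E[D^i\mathbf 1_{\Omega_C}]\le\sum_{j\in C}\mathbb E\sqrt{D^iD^j}\to0.$$

The events $\Omega_C$ form a partition, so $\mathbb E[X_s\mathbf 1_{\Omega_C}]\to\Pi_Cx$. The second Bellman inequality and (4.3) give

$$V(t,w,x)\ge o(1)+\sum_CV\big(s,W_s,\mathbb E[X_s\mathbf 1_{\Omega_C}]\big).$$

Lower semicontinuity completes the proof. ∎

## 5 Control Problem II: Viscosity Solutions

### 5.1 Viscosity solution characterization

Let $\mathcal S_C=\mathcal S^K\cap\mathbb R^C_+$. The state space is

$$\mathcal Y=[0,T]\times[0,w_0]\times\bigcup_{C\in\mathcal P}\mathcal S_C ,$$

a disjoint union of compact convex sets. Test functions belong to $C^2(\mathcal Y)$. For their homogeneous extensions and for $x\in\mathbb R^C_+\setminus\{0\}$, put

$$\begin{aligned}\mathcal A^{t,\nu}\phi={}&-\nu\,\partial_w\phi+\nabla\phi\cdot(\Pi_CQ^\top x+b\circ x)+\tfrac12\nabla^2\phi[g\circ x,g\circ x]\\&+\int\big[\phi(t,w,G\circ x)-\nabla\phi\cdot(G\circ x)\big]d\eta,\\ \mathcal B\phi={}&\sum_{C'\ne C}\phi(t,w,\Pi_{C'}Q^\top x),\end{aligned}$$

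where $\nabla$ acts on $x$. Euler's identities $\nabla\phi\cdot x=\phi$ and $\nabla^2\phi\,x=0$ give

$$\begin{aligned}\mathcal A^{t,\nu}\phi={}&-\nu\,\partial_w\phi+\nabla\phi\cdot(\Pi_CQ^\top x+b\circ x)+\tfrac12\nabla^2\phi[a\circ x,a\circ x]\\&+\int\big[\phi(t,w,x+\zeta\circ x)-\phi-\nabla\phi\cdot(\zeta\circ x)\big]\kappa^{t,\nu}(d\zeta).\end{aligned}\tag{5.1}$$

For functions that are not homogeneous we take (5.1) as the definition.

For $y=(t,w,\pi)\in\mathcal Y$ let

$$H(\nu,y,\phi)=\ell(\nu)+(\partial_t+\mathcal A^{t,\nu}+\mathcal B)\phi(y),\qquad F(y,\phi)=\sup_{\nu\in\mathcal N}H(\nu,y,\phi).$$

The HJB equation is

$$F(y,V)=0\ \text{ on }\mathcal Y,\qquad V=0\ \text{ for }w=0,\qquad V=h\ \text{ for }t=T.\tag{5.2}$$

Replacing $\mathcal P$ by the partition with one class gives the *standard equation* on the whole simplex, with Hamiltonians $H^{\rm st}$ and $F^{\rm st}$. In the setting of [7] it is the equation studied there.

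The function $F$ may equal $+\infty$. As usual we therefore use the envelope $F^*(y,\phi)=\limsup F(y',\phi')$, taken as $y'\to y$ in $\mathcal Y$ and $\phi'\to\phi$ in $C^2$. We say that $\phi$ *touches $v$ from above* at $y$ if $\phi\ge v$ everywhere and $\phi(y)=v(y)$. Touching from below is defined likewise.

**Definition 5.1.**

1. A bounded upper semicontinuous function $v$ is a *subsolution* if $v\le0$ for $w=0$, and $F^*(y,\phi)\ge0$ whenever $\phi$ touches $v$ from above at a point $y$ with $w>0$ and with $t<T$ or $v(y)>h(w)$.
2. A bounded lower semicontinuous function $u$ is a *supersolution* if $u\ge0$ for $w=0$, $u\ge h$ for $t=T$, and $F(y,\phi)\le0$ whenever $\phi$ touches $u$ from below at a point with $w>0$ and $t<T$.
3. A bounded function is a *viscosity solution* if its upper semicontinuous envelope is a subsolution and its lower semicontinuous envelope is a supersolution.

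**Lemma 5.2.**

1. *The functions $H(\nu,\cdot,\cdot)/n(\nu)$, $\nu\in\mathcal N$, are equicontinuous and locally uniformly bounded on $\mathcal Y\times C^2(\mathcal Y)$. Consequently $F^*(y,\phi)\ge0$ implies $\sup_\nu H(\nu,y,\phi)/n(\nu)\ge0$.*
2. *The function $\chi(t,w,\pi)=2e^{(\bar b+1)(T-t)}(1+w)$ satisfies $H(\nu,y,\chi)\le-n(\nu)$.*

*Proof.* Let $\mathcal R(y,\zeta)$ be the integrand in (5.1). The extension of $\phi$ is $C^2$ away from the origin and globally Lipschitz in $x$. Hence $|\mathcal R|\le c\|\phi\|_{C^2}\|\zeta\|^2$, the ratio $\mathcal R/\|\zeta\|^2$ is continuous in $y$ uniformly in $\zeta\ne0$, and

$$|\mathcal R(y,\zeta)-\mathcal R(y,\zeta')|\le c\|\phi\|_{C^2}(\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|.$$

By (2.2), Assumption 2.2 and the Cauchy–Schwarz inequality for $\Gamma$, replacing $\kappa^{t,\nu}$ by $\kappa^{s,\nu}$ changes the integral by at most $c\,n\sqrt{\omega(|t-s|)}$. The local terms are handled by the same bounds and Assumption 2.1(2). This proves equicontinuity. If $H\le-2\varepsilon n$ at $(y,\phi)$ for all $\nu$, then $F\le-\varepsilon$ nearby, which gives the last claim of part 1.

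The extension of $\chi$ is linear in $x$, so

$$H(\nu,y,\chi)\le\ell(\nu)-2\nu-\chi\,(1+\bar b-b\cdot\pi)\le-n(\nu).\qquad∎$$

**Theorem 5.3.** *Suppose that Assumptions 2.1 and 2.2 hold.*

1. *If $v$ is a subsolution and $u$ is a supersolution of (5.2), then $v\le u$ at every point of $\mathcal Y$ with $t<T$.*
2. *The restriction of $V$ to $\mathcal Y$ is a viscosity solution of (5.2). Every viscosity solution coincides with it for $t<T$.*
3. *On $[0,T)\times[0,w_0]\times\mathcal S^K$ the function $V$ is continuous, convex in $\pi$, Lipschitz in $w$, and the locally uniform limit of $V^m$. It is determined by its values on $\mathcal Y$ through*
$$V(t,w,\pi)=\sum_{C\in\mathcal P}V(t,w,\Pi_C\pi).$$

*In particular, if $I_{ij}\le c\,n$ for all $i,j$, then parts 1 and 2 hold for the standard equation.*

The time $T$ is excluded because a last burst of fast trading can be worth more than $h$. The proof uses three auxiliary results.

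**Proposition 5.4.** *On $\mathcal Y$, the function $V$ is a supersolution and the upper semicontinuous envelope $U^*$ is a subsolution of (5.2). If the data do not depend on time, $V$ is also a viscosity solution of the standard equation.*

*Proof.* We use Dynkin's formula for homogeneous test functions. It is valid because $|X|$ is a stochastic exponential, so that $X$ can reach the origin only by a jump and then stays there. Lemma 3.1 makes the resulting local martingales true martingales. The generator of $X^C$ on $\mathbb R^C_+$ is $\mathcal A^{t,\nu}$, and that of the auxiliary process is $\mathcal A^{t,\nu}+\mathcal B$. The boundary values follow from Lemma 4.1.

*Supersolution.* Let $\phi$ touch $V$ from below at $y$, where $\pi\in\mathcal S_C$, $w>0$ and $t<T$. Use a constant rate $\nu$ up to time $s=t+\delta$. The means of $X$ and $X^C$ solve linear ordinary differential equations, which give

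$$\mathbb E[X_s-X^C_s]=\delta(\mathrm{Id}-\Pi_C)Q^\top\pi+O(\delta^2).$$

Since $X\ge X^C$, we obtain $\mathbb E|\Pi_CX_s-X_s^C|=O(\delta^2)$. The second Bellman inequality, Proposition 4.2 and (4.3) now yield

$$\phi(y)\ge\delta\ell(\nu)+\mathbb E\,\phi(s,W_s,X^C_s)+\sum_{C'\ne C}\phi\big(s,W_s,\mathbb E\,\Pi_{C'}X_s\big)+o(\delta).$$

The right side equals $\phi(y)+\delta H(\nu,y,\phi)+o(\delta)$. Hence $F(y,\phi)\le0$.

*Subsolution.* Let $F^m$ be the supremum of $H$ over rates $\nu\le m$. By Lemma 5.2, $F^m(\cdot,\phi)$ is continuous and bounded. If $\phi$ touches $U^m$ from above at $y$ with $t<T$, the first Bellman inequality gives

$$0\le\sup_{\nu\le m}\mathbb E\int_t^{t+\delta}|X_r|\,F^m\big((r,W_r,X_r/|X_r|),\phi\big)\,dr.$$

Dividing by $\delta$ and using Lemma 3.1, we find $F^m(y,\phi)\ge0$.

Now let $\phi$ touch $U^*$ from above at a point $y$ as in Definition 5.1. Since $F^*$ is upper semicontinuous, we may add a small quadratic function and assume that $y$ is the only contact point. Let $y_m$ maximize $U^m-\phi$, with maximum $d_m$. As $U^m\uparrow U$, we have $d_m\to0$, $y_m\to y$ and $U^m(y_m)\to U^*(y)$. In particular $t_m<T$ for large $m$. Therefore $F(y_m,\phi+d_m)\ge0$, and so $F^*(y,\phi)\ge0$.

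Both arguments use Lemma 5.2 only for bounded rates. For time-independent data they therefore apply to the partition with one class, with $V$ in place of $U$. ∎

Write $\mathcal X_C=[0,T]\times[0,w_0]\times\mathbb R^C_+$. The next two lemmas are proved in the appendix.

**Lemma 5.5.** *Let $v$ be a subsolution. Let $\xi=(t,w,x)\in\mathcal X_C$ satisfy $x\ne0$, $w>0$, and either $t<T$ or $v(\xi)>|x|h(w)$. Let $\Psi$ be continuous near $\mathcal X_C$, touch $v$ from above on $\mathcal X_C$ at $\xi$, and have a second-order Taylor expansion at $\xi$. Then*

$$\sup_\nu\frac{|x|\ell(\nu)+\partial_t\Psi(\xi)+\mathcal A^{t,\nu}\Psi(\xi)+\mathcal Bv(\xi)}{n(\nu)}\ge0 .$$

*For a supersolution touched from below at a point with $x\ne0$, $w>0$ and $t<T$, the corresponding numerator is nonpositive for every $\nu$.*

**Lemma 5.6.** *Let $v_1,-u_1:\mathbb R^d\to[-\infty,\infty)$ be upper semicontinuous, finite somewhere, and tend to $-\infty$ at infinity. Let $P$ be a positive definite quadratic form, let $M=\max[v_1(\xi)-u_1(\xi')-P(\xi-\xi')]$, and let $\varepsilon>0$. Then there are points $\xi,\xi'$ and continuous functions $\bar v\ge v_1$, $\underline u\le u_1$, with equality and second-order expansions at $\xi$ and $\xi'$ respectively, such that, with $p,p'$ the gradients at these points:*

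1. *$v_1(\xi)-u_1(\xi')-P(\xi-\xi')\ge M-\varepsilon$;*
2. *$p$ and $p'$ lie within $\varepsilon$ of $\nabla P(\xi-\xi')$;*
3. *for all $j,j'\in\mathbb R^d$,*
$$[\bar v(\xi+j)-\bar v(\xi)-p\cdot j]-[\underline u(\xi'+j')-\underline u(\xi')-p'\cdot j']\le3P(j-j')+\varepsilon(\|j\|^2+\|j'\|^2).$$

*Proof of Theorem 5.3.* Suppose that part 1 fails at a point $y_0$ with time coordinate $t_0<T$.

*Step 1: perturbations.* Choose $\varepsilon\in(0,1)$ so that $u_\varepsilon=(1-\varepsilon)u+\varepsilon\chi$ is still smaller than $v$ at $y_0$. This function satisfies the boundary inequalities of a supersolution. By Lemma 5.2(2), it satisfies the supersolution inequality of Lemma 5.5 with right side $-\varepsilon|x|n(\nu)$.

Let $\Theta(x)=\beta\,\theta_0(\sum_ix_i)$, where $\theta_0(r)=(1+r)\log(1+r)$. For $r,r'\ge0$,

$$r\theta_0'(r)\le\theta_0(r)+r,\qquad\theta_0(r')-\theta_0(r)-\theta_0'(r)(r'-r)\le\frac{(r'-r)^2}{1+r}.$$

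Together with (2.2), these give $\mathcal A^{t,\nu}\Theta\le\bar b\,\Theta+c\beta|x|n(\nu)$. Fix $\beta>0$ so small that

$$\mathcal A^{t,\nu}\Theta\le\bar b\,\Theta+\tfrac\varepsilon4|x|n(\nu),\qquad M_0:=(v-u_\varepsilon)(y_0)-2\beta\theta_0(1)>0.\tag{5.3}$$

Choose $q\ge1$ so that all matrices $\Pi_{C}Q^\top/q$ are contractions for both $|\cdot|$ and $\|\cdot\|$. Put $\lambda=\bar b+qK$.

*Step 2: doubling the variables.* For small $\delta>0$ let $\vartheta(t)=t_0+(1-\delta)(t-t_0)$. This dilation keeps the supersolution away from time $T$. For each class define

$$v_1(t,w,x)=e^{\lambda t}v(t,w,x)-\Theta(x),\qquad u_1(t,w,x)=e^{\lambda\vartheta(t)}u_\varepsilon(\vartheta(t),w,x)+\Theta(x).$$

Set $v_1=-\infty$ and $u_1=+\infty$ where the arguments of $v$ and $u_\varepsilon$ leave $\mathcal X_C$. Let

$$P(t,w,x)=\frac{t^2}{\delta^4}+\frac{w^2+\|x\|^2}{\alpha},$$

and let $M(\alpha)$ be the maximum of $v_1(\xi)-u_1(\xi')-P(\xi-\xi')$ over $\xi,\xi'$ and all classes. It is nondecreasing in $\alpha$, and $M_0\le M(\alpha)\le c$ uniformly in $\alpha$ and $\delta$.

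For a large integer $J$, choose $\delta$ with $4^J(\delta+\omega(2T\delta))\le1/J$. By the pigeonhole principle there is $\alpha\in\{2^{-J-1},\dots,2^{-2J}\}$ with $M(2\alpha)-M(\alpha)\le c/J$. Apply Lemma 5.6 with error $1/J$ in a class $C$ that attains $M(\alpha)$. We obtain points $\xi=(t,w,x)$ and $\xi'=(t',w',x')$. With $s=\vartheta(t')$,

$$D:=e^{\lambda t}v(\xi)-e^{\lambda s}u_\varepsilon(s,w',x')\ge M(\alpha)-\tfrac1J+\Theta(x)+\Theta(x')+P(\xi-\xi').\tag{5.4}$$

Since $\Theta$ is superlinear, $x$ and $x'$ stay bounded and $|t-t'|\le c\delta^2$. For large $J$ it follows that $|t-s|\le2T\delta$ and $s\le T-\delta(T-t_0)+c\delta^2<T$. Inserting $(\xi,\xi')$ into the definition of $M(2\alpha)$ gives

$$\frac{(w-w')^2+\|x-x'\|^2}{2\alpha}\le\frac{c+1}J.\tag{5.5}$$

Pass to a subsequence along which $C$ is fixed and $\xi$ and $(s,w',x')$ converge to a common point $\bar\xi=(\bar t,\bar w,\bar x)$. By (5.4) and semicontinuity, $(v-u_\varepsilon)(\bar\xi)>0$. Hence $\bar x\ne0$ and $\bar w>0$. If $t=T$ and $v(\xi)\le|x|h(w)$ held for infinitely many $J$, then $\limsup D\le0$ along these $J$, because $u_\varepsilon$ is lower semicontinuous and dominates $h$ at time $T$. This contradicts (5.4). So Lemma 5.5 applies at both points for large $J$.

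*Step 3: the two inequalities.* At a point $(r,\cdot)$ use the test functions $e^{-\lambda r}(\bar v(r,\cdot)+\Theta)$ and $e^{-\lambda r}(\underline u(\vartheta^{-1}(r),\cdot)-\Theta)$. By Lemma 5.5 and (5.3) there is a rate $\nu$, depending on $J$, such that

$$p_t-\lambda e^{\lambda t}v+e^{\lambda t}\big(|x|\ell+\mathcal Bv\big)+A+\bar b\,\Theta(x)\ge-\big(\tfrac\varepsilon4|x|+\tfrac1J\big)n,\tag{5.6}$$

$$\frac{p'_t}{1-\delta}-\lambda e^{\lambda s}u_\varepsilon+e^{\lambda s}\big(|x'|\ell+\mathcal Bu_\varepsilon\big)+A'-\bar b\,\Theta(x')\le-\tfrac{3\varepsilon}4|x'|n.\tag{5.7}$$

Here $A=\mathcal A^{t,\nu}\bar v(\xi)$ and $A'=\mathcal A^{s,\nu}\underline u(\xi')$. The terms in $v$ are evaluated at $\xi$ and those in $u_\varepsilon$ at $(s,w',x')$. Below, $o(1)$ refers to $J\to\infty$ and is uniform in $\nu$.

Apply Lemma 5.6(3) to $j=(0,0,\zeta\circ x)$ and $j'=(0,0,\zeta'\circ x')$, and integrate against $\Gamma$. Apply it also to $r(0,0,a^{t,\nu}\circ x)$ and $r(0,0,a^{s,\nu}\circ x')$, divide by $r^2$, and let $r\to0$. Treat the first-order terms with Lemma 5.6(2). Using (2.2), Assumptions 2.1 and 2.2, and (5.5), we get

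$$A-A'\le c\,n\Big(\frac1J+\frac{\|x-x'\|^2+\omega(2T\delta)}\alpha\Big)=o(1)\,n.$$

Taking $j'=0$ instead gives $A\le cn/\alpha$. By (5.6), $-p_t\le cn/\alpha$, and hence

$$p_t-\frac{p_t'}{1-\delta}=\frac{p_t-p'_t-\delta p_t}{1-\delta}\le c\Big(\frac1J+\frac{\delta n}\alpha\Big)=o(1)\,n.$$

Since $|\ell|\le n$, we also have $(e^{\lambda t}|x|-e^{\lambda s}|x'|)\ell=o(1)\,n$.

For $C'\ne C$, insert $(t,w,\Pi_{C'}Q^\top x/q)$ and $(t',w',\Pi_{C'}Q^\top x'/q)$ into the definition of $M(\alpha)$. By the choice of $q$, homogeneity and (5.4),

$$e^{\lambda t}\mathcal Bv-e^{\lambda s}\mathcal Bu_\varepsilon\le qK(D+1/J).$$

Finally, $\Theta(x)+\Theta(x')\le D$. Subtracting (5.7) from (5.6) yields

$$\big(\tfrac\varepsilon2|\bar x|-o(1)\big)n\le(-\lambda+\bar b+qK)D=0.$$

This is impossible, so part 1 holds.

*Step 4: conclusion.* Proposition 5.4 and part 1 give $U^*\le V\le U$ on $\mathcal Y\cap\{t<T\}$. Thus $V$ is continuous there. Since $V=U=h$ at time $T$, we have $V^*=U^*$ on $\mathcal Y$, and $V$ is a viscosity solution. Uniqueness follows from part 1. Part 3 follows from Lemma 4.1, Proposition 4.2 and Dini's theorem. ∎

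**Remark 5.7.** If $\mathcal N$ is bounded, there is one class and $V=V^m$ is continuous up to time $T$. Convexity in $\pi$ was observed numerically in [7]. Its proof through linearity in the prior is classical; see for instance [2].

### 5.2 A counterexample

We show that the passage to $\mathcal Y$ cannot be omitted. Let $K=3$ and $q^{12}=q^{13}=1$, and let states 2 and 3 be absorbing. Take $\mathcal N=[0,\infty)$, $f=0$, $h(w)=w$ and $\rho=\sigma=b_0=0$. Let $\eta$ have unit masses at $\pm\theta$, where $0<\theta<1$. The intensities of upward and downward jumps in the three states are

$$\big(1+\Lambda(\nu),\,1+\Lambda(\nu)\big),\qquad(2,1),\qquad(1,2),$$

with $\Lambda\ge0$ continuous. Then $b=(0,\theta,-\theta)$ and $n(\nu)=1+\nu$.

**Proposition 5.8.** *If $\Lambda(\nu)=O(1+\nu)$, the standard equation of this model has exactly one viscosity solution for $t<T$. Otherwise it has infinitely many continuous viscosity solutions, all convex in $\pi$ and all attaining the boundary values.*

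*Proof.* In the first case there is one class, and Theorem 5.3 applies. In the second case $\mathcal P=\{\{1\},\{2,3\}\}$.

Selling fast shows that $V\ge w$, and (4.2) gives $V\le we^{\theta(T-t)}$. Hence $V$ is continuous up to time $T$. On $\mathcal Y$ we have $H(\nu,\cdot)=H(0,\cdot)+\nu(1-\partial_w\phi)$, so (5.2) is equivalent to

$$\max\{H(0,y,V),\,1-\partial_wV\}=0.\tag{5.8}$$

For $0<r\le1$, the function $r^{-1}V(t,rw,\pi)$ also solves (5.8). By uniqueness and additivity, $V=w\,k(t,\pi)$ for a continuous function $k$.

Let $k_1$ solve $k_1'=2k_1-k(t,e_2+e_3)$ with $k_1(T)=1$. Then $k_1\ge1$. Replacing $V(\cdot,\cdot,e_1)$ by $wk_1$ gives a solution of (5.8), so $k(t,e_1)=k_1(t)$.

The function

$$\Delta(t)=k(t,e_2)+k(t,e_3)-k(t,e_2+e_3)$$

is continuous and nonnegative. We claim that it is not identically zero. Indeed, $k(t,e_2)=e^{\theta(T-t)}$ by holding the shares, and $k(t,e_3)=1$ because the price is a supermartingale in state 3. If $\Delta\equiv0$, convexity would give $V=w(\pi^2e^{\theta(T-t)}+\pi^3)$ on the face $\mathcal S_{\{2,3\}}$. In the interior of this face both terms in (5.8) would then be negative, a contradiction.

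Choose any smooth function $d$ with $0\le d\le\Delta$, and put

$$\varphi(t)=\int_t^Te^{-2(s-t)}d(s)\,ds,\qquad\psi=w\,\varphi(t)\,\pi^1,\qquad\tilde V=V+\psi .$$

The function $\tilde V$ is continuous, convex in $\pi$, and has the right boundary values. By Proposition 5.4, $V$ solves the standard equation. Moreover

$$H^{\rm st}(\nu,y,\phi+\psi)=H^{\rm st}(\nu,y,\phi)-\pi^1(wd+\nu\varphi).$$

So $\tilde V$ is a supersolution. For the subsolution property, let $\phi$ touch $\tilde V$ from above at $y$, with $t<T$ and $w>0$. By Proposition 4.2, $\tilde V$ is linear in $x_1$.

*Case $0<\pi^1<1$.* Here $\partial_1\phi(y)=\tilde V(t,w,e_1)$. Adding $\varepsilon\|\cdot-\pi\|^2$ to $\phi$ gives a function $\phi_\varepsilon$ with $\phi_\varepsilon(t,w,e_1)>\partial_1\phi_\varepsilon(y)$. Since the extension of $\phi_\varepsilon$ is Lipschitz,

$$H^{\rm st}(\nu,y,\phi_\varepsilon)=2\Lambda(\nu)\pi^1\big[\phi_\varepsilon(t,w,e_1)-\partial_1\phi_\varepsilon(y)\big]+O(1+\nu).$$

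This is unbounded above, so $(F^{\rm st})^*(y,\phi)=+\infty$.

*Case $\pi=e_1$.* Additivity gives $\partial_j\phi(y)\ge wk(t,e_j)$ for $j=2,3$. Also $\partial_1\phi(y)=w(k_1+\varphi)$ and $\partial_t\phi(y)\ge w(k_1'+\varphi')$. The jump integral vanishes at a vertex. Hence

$$H^{\rm st}(0,y,\phi)=\partial_t\phi-2\partial_1\phi+\partial_2\phi+\partial_3\phi\ge w(\Delta-d)\ge0.$$

*Case $\pi^1=0$.* The function $\phi-\psi$ touches $V$ from above at $y$. So there are $y_l\to y$ and $\phi_l\to\phi-\psi$ with $\liminf F^{\rm st}(y_l,\phi_l)\ge0$. Let $\psi_l=w\varphi(t)(\pi^1-\pi^1_l)$. Then $\phi_l+\psi_l\to\phi$. Adding $\psi_l$ changes $H^{\rm st}$ at $y_l$ by $O(\pi_l^1)$, uniformly in $\nu$. Thus $(F^{\rm st})^*(y,\phi)\ge0$.

Different choices of $d$ give different solutions. ∎

## 6 Examples

### 6.1 Bounded rates and bounded jump intensities

Assumptions 2.1 and 4.7 of [7] describe the following case. We have $\mathcal N=[0,\nu^{\max}]$ and $\sigma=0$. The measure $\eta$ is finite with compact support, $b_0=\int z\,d\eta$, and $c^{-1}\le L_i\le c$. The compensators are weakly continuous in $(t,\nu)$, and the relative jumps of the filter are continuous uniformly in $z$.

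Our Assumptions 2.1 and 2.2(1) are then immediate, and there is one class. Because the densities are bounded, weak continuity extends to bounded Borel integrands. The vector $\zeta(z)$ is the relative jump of the filter at the uniform distribution. Hence $b$ is continuous, and the finite measures $\kappa^{t,\nu}$ are weakly continuous in $(t,\nu)$. Add atoms at the origin to make their masses equal. On the compact set $\mathcal Z$, weak continuity is continuity in the quadratic Wasserstein distance. Compactness of $[0,T]\times\mathcal N$ gives Assumption 2.2(2).

The definition in [7] is weaker than ours on the non-active boundary, so we check that its comparison principle follows. Let $v,u$ be a bounded sub- and supersolution in the sense of [7], with $v\le h\le u$ on the active boundary. For large $c$, the function

$$\Upsilon=e^{c(T-t)}\Big(\frac1t+\frac1{w_0-w}+\sum_i\frac1{\pi^i}\Big)$$

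satisfies $(\partial_t+\mathcal A^{t,\nu})\Upsilon\le0$ in the interior. Indeed, the drift of $\pi^i$ is bounded below by a negative multiple of $\pi^i$, and a jump reduces $\pi^i$ by at most a fixed factor.

Then $\max(v-\varepsilon\Upsilon,0)$ is a subsolution and $\min(u+\varepsilon\Upsilon,\chi)$ is a supersolution in the sense of Definition 5.1. At a contact point where the first entry is active, the point is interior and the inequality of [7] applies. At the other contact points we use that $0$ is a classical subsolution and $\chi$ a classical supersolution. Theorem 5.3 and $\varepsilon\to0$ give $v\le u$ in the interior. The hypothesis of [7] that $v/w$ and $u/w$ are bounded is not needed.

### 6.2 The two-tick model without a bound on the rate

Take upward intensities $c_i^{\rm up}>0$ and downward intensities $c_i^{\rm down}(1+\Lambda(\nu))$, with $c_i^{\rm down}>0$, jump sizes $\pm\theta$ and $\mathcal N=[0,\infty)$. Let $\Lambda,f\ge0$ be any locally bounded Borel functions. Both $|b_i|$ and $I_{ij}$ are $O(1+\Lambda)$, and $1+\Lambda\le cn$. So there is one class, and the standard equation characterizes $V$.

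For $\Lambda(\nu)=a_0\nu$ this is [7, Example 2.3] without the upper bound on the rate. If also $f=0$, the equation is a variational inequality with a nonlocal gradient constraint:

$$\max\Big\{H(0,y,V),\ 1-\partial_wV+a_0\big[(1-\theta)V(t,w,c^{\rm down}\circ\pi)-\nabla V\cdot(c^{\rm down}\circ\pi)\big]\Big\}=0 .$$

The nonlocal term reflects that the trader learns from the price impact of a block trade while she executes it.

### 6.3 A diffusion model with hidden liquidity

Let $\eta=0$, $\sigma>0$ and $\mathcal N=[0,\infty)$. Let the drift in state $i$ be $\mu_i-a_i\nu$ with $a_i\ge0$, and let $f(\nu)=c_f\nu^\varsigma$ with $c_f,\varsigma>0$. Then $n$ grows like $\nu^{1+\varsigma}$, and

$$I_{ij}=\sigma^{-2}\big(\mu_i-\mu_j-(a_i-a_j)\nu\big)^2 .$$

For $\varsigma\ge1$ there is one class. For $\varsigma<1$ the classes are the level sets of $i\mapsto a_i$. If in that case the $a_i$ are distinct, then $V=\sum_i\pi^iV(t,w,e_i)$, and (5.2) is the HJB system of a trader who observes $Y$.

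### 6.4 Truncating the rate can lower the value

Let $K=2$, $Q=0$, $f(\nu)=\nu$, and take the remaining data as in Section 5.2. Let the upward and downward intensities be $(2+\nu^3,1+\nu^3)$ in state 1 and $(1,2)$ in state 2. The instantaneous revenue is maximal at $\nu=1/2$. Nevertheless, for $w>0$ and $0<\pi^1<1$,

$$V^m(0,w,\pi)<V(0,w,\pi)\qquad\text{for every }m.$$

To see this, note that the two states are inequivalent, so $V$ is linear in $\pi$. We have $V(0,w,e_1)=we^{\theta T}$, and selling at a small constant rate shows that $V(0,w,e_2)>we^{-\theta T}$. If $V^m=V$ at $(0,w,\pi)$, some sequence of strategies bounded by $m$ would be asymptotically optimal in both states.

In state 1 the payoff is at most $we^{\theta T}-\mathbb E\int\nu_s^2|X_s|\,ds$. In either state $c_m^{-1-N}\le|X_s|\le c_m^{1+N}$, where $N$ is the number of price jumps, which is Poisson under $\mathbf Q$. Hence $\int\nu_s^2\,ds\to0$ in probability. By dominated convergence, the payoff in state 2 tends to $we^{-\theta T}$, a contradiction.

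## A Viscosity solutions: additional proofs

*Proof of Lemma 5.5.* We treat subsolutions; the other case is symmetric. Fix $\varepsilon>0$ and put $e(\cdot)=\|\cdot-\xi\|^2$. Choose a smooth function $\Psi_1$ with

$$\Psi+\varepsilon e\le\Psi_1\le\Psi+3\varepsilon e .$$

Near $\xi$ take the Taylor polynomial of $\Psi$ plus $2\varepsilon e$, and elsewhere use a partition of unity.

Write $x=r_0\pi$ and $y=(t,w,\pi)$. The function $r\mapsto\Psi_1(t,w,r\pi)/r$ has a nondegenerate minimum at $r_0$, with value $v(y)$. For a small fixed $\delta>0$, the implicit function theorem shows that

$$\phi_1(t',w',\pi')=\min_{|r-r_0|\le\delta}\Psi_1(t',w',r\pi')/r$$

is smooth near $y$ in the affine hull of $[0,T]\times[0,w_0]\times\mathcal S_C$. Its homogeneous extension touches $\Psi_1$ from below in a full neighbourhood of $\xi$. For $y'=(t',w',\pi')\in\mathcal Y$ close to $y$, we have

$$v(y')\le\phi_1(y'),\qquad r\phi_1(y')\le\Psi_1(t',w',r\pi')\quad\text{for }0\le r\le Kr_0.\tag{A.1}$$

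For $|r-r_0|>\delta$ the second inequality holds by continuity, since it is strict at $y$.

At any other point $y'$ with $\pi'\in\mathcal S_C$, the difference $\Psi_1(t',w',r\pi')-rv(y')$ is positive on $[0,Kr_0]$. By upper semicontinuity, (A.1) holds near $y'$ with $\phi_1$ replaced by a constant slightly larger than $v(y')$. A partition of unity now gives a smooth $\phi$ that equals $\phi_1$ near $y$ and satisfies (A.1) on the whole face. On the other faces choose a smooth $\phi\ge v$ with $\mathcal B\phi(\xi)\le\mathcal Bv(\xi)+\varepsilon$.

The function $\phi$ touches $v$ from above at $y$. At $\xi$ it has the same gradient as $\Psi$, and its Hessian is at most that of $\Psi+3\varepsilon e$. Since $|x+\zeta\circ x|\le K|x|$, we also have $\phi\le\Psi+3\varepsilon e$ at every point reached by a jump. By (5.1) and (2.2),

$$|x|H(\nu,y,\phi)\le|x|\ell(\nu)+\partial_t\Psi(\xi)+\mathcal A^{t,\nu}\Psi(\xi)+\mathcal Bv(\xi)+c\,\varepsilon\,n(\nu).$$

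Apply Lemma 5.2(1) and let $\varepsilon\to0$. ∎

*Proof of Lemma 5.6.* We follow the proof of the theorem on sums in [10, Appendix], keeping track of global maxima. Define

$$v^\sharp(z)=\max_\xi[v_1(\xi)-3P(\xi-z)],\qquad u_\flat(z')=\min_{\xi'}[u_1(\xi')+3P(\xi'-z')].$$

These functions are finite, and semiconvex and semiconcave respectively. We have $P(j_1+j_2+j_3)\le3\sum_lP(j_l)$, with equality when the $j_l$ coincide. So $v^\sharp(z)-u_\flat(z')-3P(z-z')$ has maximum $M$, attained at some point $\mathbf z_0$. For $\mathbf z=(z,z')$ put

$$\Phi(\mathbf z)=v^\sharp(z)-u_\flat(z')-3P(z-z')-\varepsilon\|\mathbf z-\mathbf z_0\|^2 .$$

Let $E_\varrho$ be the set of global maximizers of the functions $\Phi(\mathbf z)-k\cdot\mathbf z$ with $\|k\|\le\varrho$. It is compact and lies within $\varrho/\varepsilon$ of $\mathbf z_0$. By semiconvexity, $\Phi$ is differentiable on $E_\varrho$, and $\nabla\Phi$ maps $E_\varrho$ onto the ball of radius $\varrho$.

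For $\mathbf z_1,\mathbf z_2\in E_\varrho$ with gradients $k_1,k_2$, semiconvexity at $\mathbf z_1$ and the two maximum properties give

$$(k_1-k_2)\cdot(\mathbf z-\mathbf z_2)\le c\|\mathbf z-\mathbf z_1\|^2\quad\text{for all }\mathbf z.$$

So $\nabla\Phi$ is Lipschitz on $E_\varrho$, and $E_\varrho$ has positive measure. By Alexandrov's theorem, a semiconvex function has a second-order expansion almost everywhere. Choose $(z,z')\in E_\varrho$ such that $v^\sharp$ and $u_\flat$ have such expansions at $z$ and $z'$.

Let $\xi,\xi'$ attain the extrema defining $v^\sharp(z)$ and $u_\flat(z')$, and set

$$\bar v=v^\sharp(\cdot-\xi+z)+3P(\xi-z),\qquad\underline u=u_\flat(\cdot-\xi'+z')-3P(\xi'-z').$$

These functions touch $v_1$ and $u_1$ as required. Part 3 is the global maximum property of $(z,z')$. Part 1 holds for small $\varrho$, because

$$v_1(\xi)-u_1(\xi')-P(\xi-\xi')\ge v^\sharp(z)-u_\flat(z')-3P(z-z')\to M\quad\text{as }\varrho\to0.$$

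Finally, $p=3\nabla P(\xi-z)$ and $p'=3\nabla P(z'-\xi')$, and both differ from $3\nabla P(z-z')$ by $O(\varrho)$. These three vectors sum to $3\nabla P(\xi-\xi')$, which gives part 2. ∎
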